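# A Square Law for Vaccine Hesitancy: Worst-Case Herd Immunity on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed population with vaccine confidence $\kappa$, a disease is eradicated when $(1-\kappa)\mathcal R_0\le 1$. This study finds what replaces that rule in the worst case over undirected weighted contact networks. We consider the exact stochastic SIRS process with a perfect, permanent vaccine that each person independently refuses with probability $1-\kappa$. Here $\mathcal R_0\ge1$ is the spectral radius of the transmission matrix divided by the recovery rate. If $(1-\kappa)\mathcal R_0^2\le 1/4001$, the infection dies out in mean time $O(\sqrt n)$ on every network of $n$ people. If $(1-\kappa)\mathcal R_0^2>4$, then for every positive rate of waning natural immunity there are networks, with reproduction number at most $\mathcal R_0$, on which one case starts an exponentially long epidemic with probability bounded away from zero. Thus the fraction of refusers that all networks tolerate has order $1/\mathcal R_0^2$ when natural immunity wanes, compared with $1/\mathcal R_0$ when it is permanent. The eradication result extends to confidence levels that vary from person to person.

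## I. Introduction

For half a century, vaccination targets have been guided by the rule that immunizing a fraction $1-1/\mathcal R_0$ of a population protects the rest [1]. Leung, Gibbs, and Paré [2] connected this rule to vaccine hesitancy. In their SIRS-V$_\kappa$ model, natural immunity wanes, the vaccine is permanent, and coverage cannot exceed the *vaccine confidence* $\kappa$. The disease-free equilibrium is globally stable exactly when $(1-\kappa)\mathcal R_0\le1$, whatever the waning rate. They left open the networked case with varying confidence.

On a network, the standard guarantee for the exact stochastic process is spectral. The infection dies out quickly if $\mathcal R_0<1$, for both SIS [3] and SIRS [4] dynamics. When natural immunity is permanent, chains of infection never revisit a person. Counting paths then bounds the outbreak, and every step gains a factor $1-\kappa$ [5], [6]. With reinfection this argument fails, because a chain can reuse the same refusers.

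Applying the spectral test to the refusers alone does not help. A large network can contain pockets in which everyone refuses, so that the spectral radius among refusers remains $\mathcal R_0$ for every $\kappa<1$. A large union of disjoint edges is already an example. Such pockets can hold the infection for a time exponential in their size. They have been studied for the contact process on lattices and on particular random graphs [7]–[9]. Random immunization has also been analyzed on scale-free networks by mean-field methods [10]. To our knowledge, it was not known whether *any* coverage below one, depending only on $\mathcal R_0$, eradicates a reinfecting disease on all undirected networks.

We prove that such a coverage exists, and we determine the tolerable fraction of refusers up to an absolute constant. Throughout, refusals are independent, the vaccine is perfect and permanent, and everyone has the same recovery rate.

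- If $\mathcal R_0\ge1$ and $(1-\kappa)\mathcal R_0^2\le1/4001$, the disease is eradicated on every undirected network. Theorem 1 gives a more general condition that allows individual confidence levels.
- If $(1-\kappa)\mathcal R_0^2>4$ and immunity wanes at any positive rate, the disease persists on suitably constructed networks with reproduction number at most $\mathcal R_0$ (Theorem 2).

The square is suggested by the known behavior of hubs and trees, where reinfection sets in at transmission rates of order $1/\sqrt{\text{degree}}$ [11], [12]. Our construction uses Pemantle's idea of following the infection down a tree and back [12]. Trees have recently been shown to sustain SIRS epidemics as well [13], [14]. What we add on this side is a condition that does not depend on the waning rate. The main contribution is the eradication theorem, which controls all pockets without any assumption on degrees, cycles, or the size of individual weights.

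## II. Networked SIRS-V$_\kappa$ Model

Each person in $\mathcal N=\{1,\dots,n\}$ is susceptible (S), infected (I), recovered (R), or vaccinated (V). The parameters are:

- $\beta_{ij}\ge0$, the rate at which an infected $i$ infects a susceptible $j$;
- $\gamma>0$, the rate of the transition I $\to$ R;
- $\omega\ge0$, the rate of the transition R $\to$ S;
- $\kappa_i\in(0,1]$, the probability that $i$ is *willing* to be vaccinated;
- $\rho>0$, the rate at which a willing person in S or R moves permanently to V.

The other people are *refusers*, and $U$ denotes the set of refusers. In [2], the ceiling on coverage enters through a logistic factor. Here it comes from individual decisions.

**Assumption 1** (Undirected contacts and independent decisions)**.** We have $\beta_{ij}=\beta_{ji}$ and $\beta_{ii}=0$. Decisions are independent and do not change. Time is measured so that $\gamma=1$, and $W=(\beta_{ij})$.

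This assumption holds throughout. We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix $J$, we write $J(X,Y)=\sum_{i\in X,j\in Y}J_{ij}$.

**Definition II.1** (Reproduction and hesitance numbers)**.** Let $o_i=1/\kappa_i-1$ be the odds that $i$ refuses, and let $O=\operatorname{diag}(o_i)$. We set
$$\mathcal R_0=\|W\|,\qquad \mathcal H=\|WOW\|=\|O^{1/2}W\|^2 .$$

If all $\kappa_i$ equal $\kappa$, then $\mathcal H=(1/\kappa-1)\mathcal R_0^2$. The quantity $1/\kappa$ is the vaccine hesitance of [2].

**Definition II.2** (Outbreak size and safe confidence)**.** Let $T$ be the first time at which nobody is infected. In an *introduction*, all willing people are vaccinated, all refusers are susceptible, and one uniformly chosen person becomes infected if he or she is a refuser. The *mean outbreak size* $\chi$ is the expected total person-time spent infected after an introduction. A common confidence $\kappa$ is *safe* for $(\mathcal R,\omega)$ if $\chi$ is bounded over all networks with $\mathcal R_0\le\mathcal R$.

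Since $\gamma=1$, $\chi$ is also the expected number of infections, counting reinfections.

We construct the process from independent Poisson clocks. There are arrows $i\to j$ at rate $W_{ij}$, and recovery, waning, and vaccination marks at each person at rates $1$, $\omega$, and $\rho$.

**Lemma II.1** (Length of the campaign)**.** *From any initial state, the expected time until all willing people are vaccinated is at most $C_{\omega,\rho}(1+\log n)$.*

*Proof.* Suppose that, in a unit time interval, a willing person has no waning mark, has vaccination marks in the first and last thirds, and has a recovery mark in the middle third. That person is vaccinated by the end of the interval, whatever the others do. This event has probability $c=c(\omega,\rho)>0$. The campaign therefore lasts beyond an integer time $t$ with probability at most $\min\{1,n(1-c)^t\}$. Summing over $t$ gives the claim. ∎

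A *path* moves forward in time, may follow arrows, and avoids recovery marks. For $A\subseteq\mathcal N$, the *contact process* $\xi_t$ in $A$ started from $u$ is the set reached at time $t$ by paths inside $A$ from $(u,0)$. Put
$$P^A_t(u,w)=\mathbb P(w\in\xi_t),\qquad G_A=\int_0^\infty P^A_t\,dt,$$
with both matrices equal to zero outside $A\times A$. They are symmetric by time reversal, $P_t^A$ decays exponentially because $A$ is finite, and $P^A_{s+t}\le P^A_sP^A_t$ entrywise; see [15]. After the campaign, every infection travels along a path inside $U$. It therefore suffices to bound $G_U$.

**Lemma II.2** (Last exit)**.** *Let $D,M$ be disjoint, let $A=D\cup M$, and let $w\in M$. For every $u\in A$,*
$$G_A(u,w)\le G_M(u,w)+\sum_{c\in D}G_A(u,c)\,(WG_M)(c,w).\tag{1}$$
*If $\xi$ runs in $A$ from $u\in D$, and $Z\ge0$ is a bounded nonincreasing function of $(\xi_s)_{s\le t}$, then*
$$\mathbb E[Z\,1\{w\in\xi_t\}]\le\sum_{c\in D}\int_0^t\mathbb E[Z\,1\{c\in\xi_s\}]\,(WP^M_{t-s})(c,w)\,ds.\tag{2}$$

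*Proof.* A path to $(w,t)$ that visits $D$ leaves it for the last time along an arrow $c\to z$ at some time $s$. Then $c\in\xi_s$, and $(z,s)$ is joined to $(w,t)$ inside $M$. We sum over such arrows by the Mecke formula [16, Thm. 4.1]. Inserting the arrow can only decrease $Z$.

Given the clocks up to time $s$, the event that $(z,s)$ is joined to $(w,t)$ inside $M$ is increasing in the later arrows and decreasing in the later recovery marks. The function $Z$ has the opposite monotonicity. By the Harris–FKG inequality [16, Thm. 20.4], they are negatively correlated, which gives (2). For (1), take $Z=1$, add the paths that avoid $D$, and integrate over $t$. ∎

## III. Eradication Analysis

The proof surrounds each refuser with a set $B$, called a core, whose effect on the remaining refusers $M=U\setminus B$ is weak. We bound the infection in $B$ by a spanning-tree polynomial. We then sum over all cores while keeping $M$ fixed.

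For disjoint $B,M\subseteq\mathcal N$, define
$$K(t)=WP_t^MW,\qquad J=W+WG_MW,\qquad m_c=\sum_{a\in B}\int_0^\infty tK_{ac}(t)\,dt\quad(c\in B).$$
The symmetric matrix $J$ counts transmission that is direct or relayed through $M$, and $m_c$ measures the delay of the relayed part. Since $P^M_{s+t}\le P_s^MP_t^M$,
$$\sum_{c\in B}m_c=\int_0^\infty\!\!\int_0^\infty 1_B^\top K(s+t)1_B\,ds\,dt\le\|G_MW1_B\|^2.\tag{3}$$
For nonempty $X\subseteq B$, let $\tau(X)$ be the sum of $\prod_{e\in\mathcal T}J_e$ over the spanning trees $\mathcal T$ of $X$, with $\tau=1$ on singletons. Put $\nu(X)=\tau(X)\prod_{c\in X}e^{m_c}$.

Tree weights arise in reversible processes in which a vertex cannot recover before its descendants [9], [17]. The next lemma extends that idea to arbitrary graphs and to relayed transmission.

**Lemma III.1** (Spanning-tree bound)**.** *For $D\subseteq B$ and $u,b\in D$,*
$$G_{M\cup D}(u,b)\le\sum_{\{u,b\}\subseteq X\subseteq D}\nu(X).$$

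*Proof.* Run $\xi$ in $M\cup D$ from $u$. For nonempty $X\subseteq D$, let $K_X(c,t)=\sum_{a\in X}K_{ca}(t)$, and define
$$Y_X(t)=\sum_{c\in D}\int_0^t1\{c\in\xi_s\}\int_{t-s}^\infty K_X(c,s')\,ds'\,ds,$$
$$Z_t=e^{-Y_X(t)}1\{\xi_t\cap X=\emptyset\},\qquad d_v(X)=\int_0^\infty\mathbb E\big[e^{-Y_X(t)}1\{\xi_t\cap X=\{v\}\}\big]dt .$$
The function $Y_X$ is additive in $X$, and $0\le Y_{\{c\}}\le m_c$. All $d_v(X)$ are finite. Dynkin's formula gives
$$\frac{d}{dt}\mathbb EZ_t=\sum_{v\in X}\mathbb E\big[e^{-Y_X}1\{\xi_t\cap X=\{v\}\}\big]-\mathbb E\big[Z_t\big(W(\xi_t,X)+Y_X'(t)\big)\big],$$
where
$$Y_X'(t)=(J-W)(\xi_t\cap D,X)-\sum_{c\in D}\int_0^t1\{c\in\xi_s\}K_X(c,t-s)\,ds .$$
The variable $Z_t$ is a nonincreasing function of the trajectory. By (2), $\mathbb E[Z_tW(\xi_t\cap M,X)]$ is at most the expectation of $Z_t$ times the last sum. Hence
$$\mathbb E\big[Z_t\big(W(\xi_t,X)+Y_X'(t)\big)\big]\le\sum_{c\in D\setminus X}J(c,X)\,\mathbb E[Z_t1\{c\in\xi_t\}].$$
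We integrate over $t$, using $Z_0=1\{u\notin X\}$, $Z_t\le1$, and $Y_{X\cup\{c\}}\le Y_X+m_c$. This gives
$$\sum_{v\in X}d_v(X)\le1\{u\in X\}+\sum_{c\in D\setminus X}J(c,X)e^{m_c}d_c(X\cup\{c\}).\tag{4}$$

Attaching $c$ as a leaf shows that $\nu(X)J(c,X)e^{m_c}\le\nu(X\cup\{c\})$. Multiply (4) by $\nu(X)$ and sum over $X\ni b$. Every term $d_v$ with $v\ne b$ cancels, leaving
$$\sum_{X\ni b}\nu(X)d_b(X)\le\sum_{X\ni u,b}\nu(X).$$
The term $X=\{b\}$ on the left is at least $G_{M\cup D}(u,b)$. ∎

This already shows that the classical rule holds up to a factor $e$ when everyone has the same total contact rate.

**Proposition 1** (Bounded contact rates)**.** *Suppose that all $\kappa_i$ equal $\kappa$, every row sum of $W$ is at most $\bar R$, and $e(1-\kappa)\bar R<1$. Then $\chi\le(1-\kappa)/(1-e(1-\kappa)\bar R)$ for every $\omega\ge0$.*

*Proof.* Lemma III.1 with $M=\emptyset$ gives $\sum_wG_U(u,w)\le\sum_{u\in X\subseteq U}|X|\tau(X)$, where $J=W$. By Cayley's formula, the sum of $k\,\tau(X)$ over all $k$-element sets $X\ni u$ in $\mathcal N$ is at most $k^{k-1}\bar R^{k-1}/(k-1)!\le(e\bar R)^{k-1}$. Each such set lies in $U$ with probability $(1-\kappa)^k$. Now sum over $k$. ∎

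Row sums are not bounded in terms of $\mathcal R_0$, so the general case requires more. Fix $U$ until the end of Lemma III.3.

**Definition III.1** (Closed sets and cores)**.** For $X\subseteq U$, let $y_X=G_{U\setminus X}W1_X$. The set $X$ is *closed* if every entry of $y_X$ is less than $1$. It is a *core* if it is nonempty and $\|y_X\|^2\le|X|/2$.

**Lemma III.2** (Closure)**.**

1. *If $X\subseteq B\subseteq U$ and $X$ is closed, then $y_X\le y_B$ on $U\setminus B$.*
2. *If $X\subseteq B$, $B$ is closed, and $X$ is not, then $y_X(b)\ge1$ for some $b\in B\setminus X$.*
3. *Every $X\subseteq U$ has a smallest closed superset $\operatorname{cl}(X)$.*

*Proof.* Apply (1) with $D=B\setminus X$ and $M=U\setminus B$, and sum over starting points with weights $W1_X$. For $w\in U\setminus B$, this gives
$$y_X(w)\le(G_MW1_X)(w)+\sum_{c\in B\setminus X}y_X(c)(WG_M)(c,w)\le\max\Big\{1,\max_{B\setminus X}y_X\Big\}\,y_B(w).$$
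Parts 1 and 2 follow. For part 3, let $B,B'$ be closed, and put $X=B\cap B'$ and $\mu=\max\{1,\max y_X\}$. Every $w\in U\setminus X$ lies outside $B$ or outside $B'$, so $y_X(w)<\mu$. This forces $\mu=1$, and $X$ is closed. Since $U$ itself is closed, part 3 follows. ∎

**Lemma III.3** (Core expansion)**.** *Let $r\ge0$ be a vector, $h=G_Ur$, and $u\in U$. Then*
$$h(u)^2\le\sum_{\text{cores }B\ni u}k\,e^k\,12^{k-1}\,\tau(B)^2\sum_{a\in B}f_M(a)^2 .$$
*In each term, $k=|B|$, $M=U\setminus B$, $f_M=r+WG_Mr$, and $\tau$ is formed using this $M$.*

*Proof.* We grow a core at random, starting from $B_0=\operatorname{cl}(\{u\})$. While $B_j$ is not a core, choose $z_j\in U\setminus B_j$ with probability $y_{B_j}(z_j)^2/\|y_{B_j}\|^2$, and set $B_{j+1}=\operatorname{cl}(B_j\cup\{z_j\})$. The procedure stops because $U$ is a core. Since $|B_j|\ge j+1$, a complete run $(z_0,\dots,z_{q-1})$ has probability at most
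$$\frac{2^q}{q!}\prod_{j<q}y_{B_j}(z_j)^2.\tag{5}$$

Fix a run and let $B=B_q$. Use $M=U\setminus B$ to define $J$ and $\nu$. We claim that
$$\prod_{j<q}y_{B_j}(z_j)\sum_{u\in X\subseteq B}\nu(X)\le2^{k-1}\nu(B).\tag{6}$$

Put $\pi(X)=\prod_{j:z_j\notin X}y_{B_j}(z_j)$. Every factor is less than $1$, so $\pi$ is nondecreasing, and $\pi(B)=1$. For each $X$ with $u\in X\subsetneq B$, we fix a vertex $b=b(X)\in B\setminus X$ such that
$$\pi(X)\le y_X(b)\,\pi(X\cup\{b\}).\tag{7}$$
If $X$ is not closed, part 2 of Lemma III.2 supplies such a vertex. If $X$ is closed, there is a first $j$ with $z_j\notin X$, since otherwise $X\supseteq B_q$. Then $B_j\subseteq X$, and part 1 shows that $b=z_j$ satisfies (7).

Let $D=B\setminus X$. By (1) and Lemma III.1,
$$y_X(b)\le\sum_{c\in D}G_{M\cup D}(b,c)J(c,X)\le\sum_{b\in X'\subseteq D}\nu(X')J(X',X).$$
Together with (7), this gives
$$\pi(X)\le\sum_{b(X)\in X'\subseteq B\setminus X}\nu(X')J(X',X)\,\pi(X\cup X').$$

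Substitute this inequality repeatedly into $\sum_{X\ni u}\nu(X)\pi(X)$ until $B$ is exhausted. Each resulting term consists of an ordered partition of $B$, a spanning tree on each part, and an edge joining each later part to an earlier one. These form a spanning tree of $B$ in which we mark the joining edges. The weight of the term is the weight of this tree times $\prod_{c\in B}e^{m_c}$.

The marked tree determines the term. Deleting the marked edges recovers the parts, and $u$ and the rule $b(\cdot)$ recover their order. A tree has at most $2^{k-1}$ markings, so $\sum_{X\ni u}\nu(X)\pi(X)\le2^{k-1}\nu(B)$. This implies (6).

By (1), $h(u)\le\sum_{a\in B}G_U(u,a)f_M(a)$. By Lemma III.1, $G_U(u,a)\le\sum_{X\ni u}\nu(X)$. By (3) and the definition of a core, $\nu(B)^2\le e^k\tau(B)^2$. Thus (6) and the Cauchy–Schwarz inequality yield
$$h(u)^2\prod_{j<q}y_{B_j}(z_j)^2\le k\,e^k4^{k-1}\tau(B)^2\sum_{a\in B}f_M(a)^2.$$

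Finally, write $h(u)^2=\sum_{\text{runs}}\mathbb P(\text{run})h(u)^2$ and apply (5). At most $q!\binom{k-1}{q}$ runs of length $q$ end at a given $B$, and $\sum_q2^q\binom{k-1}{q}=3^{k-1}$. ∎

To sum over cores, we first compare $\tau(B)$ with a product along one ordering of $B$. The use of Hölder's inequality below is in the spirit of Ball's volume estimates [18].

**Lemma III.4** (Ordering)**.** *For symmetric nonnegative weights $J$ on a $k$-element set $B$, and any $a\in B$, there is an ordering $a=b_1,b_2,\dots,b_k$ of $B$ such that, with $X_j=\{b_1,\dots,b_j\}$,*
$$\tau(B)\le4^{k-1}\prod_{j=1}^{k-1}J(X_j,b_{j+1}).$$

*Proof.* Assume $k\ge2$ and $\tau(B)>0$. Grow a set $X$ from $\{a\}$ by adding $b$ with probability $J(X,b)/J(X,B\setminus X)$. The probabilities of the orderings sum to one. Hence the largest product in the statement is at least $1/F$, where
$$F=\sum_{\text{orderings}}\ \prod_{j=1}^{k-1}\frac1{J(X_j,B\setminus X_j)}=\int_{x\ge0,\ x_a=0}\exp\Big(-\sum_{\{b,c\}}J_{bc}|x_b-x_c|\Big)dx .$$
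The equality follows by splitting the integral according to the order of the coordinates. It remains to show that $F\tau(B)\le4^{k-1}$.

Choose a spanning tree $\mathcal T$ with probability $\prod_{e\in\mathcal T}J_e/\tau(B)$. For edges with $J_e>0$, let $c_e=\mathbb P(e\in\mathcal T)>0$, so that $\sum_ec_e=k-1$. The sum in the exponent is the average over $\mathcal T$ of $\sum_{e=\{b,c\}\in\mathcal T}(J_e/c_e)|x_b-x_c|$. Extend the integral to $\mathbb R^{k-1}$ and apply Hölder's inequality. Integrating over the edge differences of each tree gives
$$\log F\le\sum_ec_e\log(2c_e/J_e).$$

On the other hand, $\log\tau(B)=\sum_ec_e\log J_e+\operatorname{Ent}(\mathcal T)$, where $\operatorname{Ent}$ is Shannon entropy. Root $\mathcal T$ at $a$, and let $q_{bc}$ be the probability that $c$ is the parent of $b$. The parents determine the tree, and $q_{bc}+q_{cb}=c_{\{b,c\}}$. Subadditivity of entropy and concavity give
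$$\operatorname{Ent}(\mathcal T)\le-\sum_{b,c}q_{bc}\log q_{bc}\le\sum_ec_e\log(2/c_e).$$
Adding the two estimates gives $\log(F\tau(B))\le(k-1)\log4$. ∎

**Lemma III.5** (Counting cores)**.** *Let $H>0$ satisfy $\mathcal H\le H$. Fix $M\subseteq\mathcal N$, $a\notin M$, and $k\ge1$. Let $\mathcal B$ be the family of $k$-element sets $B\subseteq\mathcal N\setminus M$ with $a\in B$ and $\|G_MW1_B\|^2\le k/2$. Then*
$$\sum_{B\in\mathcal B}\tau(B)^2\prod_{b\in B\setminus\{a\}}o_b\le e^k(24H)^{k-1}.$$

*Proof.* The matrix $J$ depends only on $M$. We have $J1_B=W(1_B+G_MW1_B)$, and the two vectors in parentheses have disjoint supports. With $s=2/(3H)$, every $B\in\mathcal B$ therefore satisfies
$$s\sum_{b\in\mathcal N}o_bJ(B,b)^2\le sH(k+k/2)=k.\tag{8}$$

Give each $b\notin M$ an independent exponential variable $E_b$ of mean one. Starting from $X=\{a\}$, keep adding any $b\notin M\cup X$ with $E_b\le s\,o_bJ(X,b)^2$. By monotonicity, the final set does not depend on the order of the additions.

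Order $B\in\mathcal B$ as in Lemma III.4, and put $x_j=s\,o_{b_{j+1}}J(X_j,b_{j+1})^2$. The final set equals $B$ if $E_{b_{j+1}}\le x_j$ for all $j$ and $E_b>s\,o_bJ(B,b)^2$ for all $b\notin B\cup M$. By $1-e^{-x}\ge xe^{-x}$ and (8), this has probability at least
$$e^{-k}\prod_jx_j\ge e^{-k}(s/16)^{k-1}\tau(B)^2\prod_{b\in B\setminus\{a\}}o_b .$$
These events are disjoint for different $B$, so their probabilities sum to at most one. ∎

**Theorem 1** (Eradication on every undirected network)**.** *Let Assumption 1 hold and let $\mathcal H\le1/4000$. For every vector $r\ge0$,*
$$\big(\mathbb E\|G_Ur\|^2\big)^{1/2}\le13\,\|O^{1/2}r\|.\tag{9}$$
*Consequently, for all $\omega\ge0$ and $\rho>0$,*
$$\chi\le13\Big(\frac1n\sum_io_i\Big)^{1/2},\qquad \mathbb ET\le C_{\omega,\rho}(1+\log n)+52\Big(\sum_io_i\Big)^{1/2}.$$
*The bound on $\mathbb ET$ holds for every initial state, including one that depends on $U$.*

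*Proof.* Sum Lemma III.3 over $u$, so that each core is counted $k$ times, and average over $U$. For disjoint $B$ and $M$, independence gives
$$\mathbb P(U=M\cup B)=\mathbb P(U=M)\prod_{b\in B}o_b .$$
We may therefore sum first over $M$, then over $a\notin M$, and last over $B\ni a$. Lemma III.5 with $H=1/4000$ gives
$$\mathbb E\|G_Ur\|^2\le\Big(\sum_{k\ge1}k^2e^{2k}(288H)^{k-1}\Big)\sum_M\mathbb P(U=M)\,\|O^{1/2}f_M\|^2 .$$
With $x=288e^2H<0.5321$, the series equals $e^2(1+x)/(1-x)^3<111$.

Let $\Gamma$ be the left side of (9), which is finite because the network is finite. Since $f_M=r+WG_Mr$, the triangle inequality gives
$$\Gamma\le\sqrt{111}\,\big(\|O^{1/2}r\|+\sqrt H\,\Gamma\big).$$
As $\sqrt{111H}<0.167$, this implies (9).

Now let $h=G_U1_{\mathcal N}$. Then $\chi\le n^{-1}\mathbb E\sum_uh(u)\le(\mathbb E\|h\|^2/n)^{1/2}$, which proves the bound on $\chi$.

Given $U$, Markov's inequality shows that the contact process from $u$ survives for time $t$ with probability at most $h(u)/t$. Split a path of duration $2t$ at its middle time and reverse its first half. The two halves use independent clocks, so the probability that such a path exists in $U$ is at most $\mathbb E\|h\|^2/t^2$. By the strong Markov property, the infection outlasts the campaign by a mean time of at most
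$$2\int_0^\infty\min\{1,\mathbb E\|h\|^2/t^2\}\,dt=4\big(\mathbb E\|h\|^2\big)^{1/2}.$$
Lemma II.1 completes the proof. ∎

**Remark.** Inequality (9) concerns the contact process itself. It therefore also covers SIS dynamics after the campaign, as well as any distribution of the duration of natural immunity.

## IV. Persistence Analysis

This section shows that the square cannot be improved. Everyone has the same confidence $\kappa\in(0,1)$, and $p=1-\kappa$. An infection that travels down a tree and back pays the factor $p$ only on the way down. On a long enough trip, most people on the route lose their immunity before it returns.

Fix $\theta>1$. Consider the rooted $d$-ary tree of depth $j$, with weight $\lambda=\sqrt{\theta/(pd)}$ on each edge. The root is an infected refuser. Every other person is independently a susceptible refuser with probability $p$, and is otherwise vaccinated. Let $\phi_j(t)$ be the probability that the root is infected at time $t$.

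**Lemma IV.1** (Returns to the root)**.** *For every $\omega>0$ and $\theta>1$, $\ \sup_{j,d}\int_0^\infty\phi_j(t)\,dt=\infty$.*

*Proof.* Choose $A\ge2$ large, and then $0<\eta<e^{-A}/3$ small, so that the kernel
$$\psi=\theta(1-\eta)\,\big(e^{-t}1_{[0,A]}\big)*\big((e^{-t}-3\eta)1_{[0,A]}\big)$$
has mass $\sigma>1$. Choose $A'$ with $e^{-\omega A'}\le\eta$. Put $\varepsilon=\eta e^{-A-A'}$ and $t_0=2A+A'$. We claim that, for $j\ge1$,
$$\phi_j(t)\ge\min\{\varepsilon,(\psi*\phi_{j-1})(t)\}\qquad\text{for }t_0\le t\le\eta/(2\lambda).\tag{10}$$

Suppose $\phi_j(t)<\varepsilon$, and let $\zeta_s$ be the state of the root. If the root is infected at some time in $[t-A-A',t]$, it stays infected until $t$ with conditional probability at least $e^{-A-A'}$. Infection during that interval therefore has probability at most $\eta$. Remaining recovered throughout a given interval of length $A'$ also has probability at most $\eta$. Hence $\mathbb P(\zeta_s\ne\mathrm S)\le2\eta$ for $s\in[t-A,t]$.

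Fix such an $s$ and a child $w$. Let $\zeta^w$ be the state of the root when the subtree of $w$ is deleted, using the same clocks. It agrees with $\zeta$ up to time $s$ unless $w$ sends an arrow to the root, which has probability at most $\lambda s\le\eta$. Thus
$$\mathbb P(\zeta^w_v=\mathrm I,\ \zeta^w_s=\mathrm S)\ge e^{-v}-3\eta\qquad(0\le v\le A).$$

Consider the event that $w$ refuses and that, during $[0,s]$, the only arrow between $w$ and the root points to $w$ and occurs at time $v$. Its density is $p\lambda e^{-2\lambda s}\ge p\lambda(1-\eta)$, independently of $\zeta^w$. On this event the root follows $\zeta^w$. If also $\zeta^w_v=\mathrm I$, the subtree of $w$ runs an independent copy of the depth-$(j-1)$ process from time $v$. Therefore
$$\mathbb P(\zeta_s=\mathrm S,\ w\text{ infected at }s)\ge p\lambda(1-\eta)\int_0^A(e^{-v}-3\eta)\phi_{j-1}(s-v)\,dv .$$
Insert this into the exact equation $\phi_j'(s)=-\phi_j(s)+\lambda\sum_w\mathbb P(\zeta_s=\mathrm S,\ w\text{ infected at }s)$ and solve over $[t-A,t]$. Since $p\lambda^2d=\theta$, we obtain $\phi_j(t)\ge(\psi*\phi_{j-1})(t)$. This proves (10).

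The function $\psi*1_{[0,1]}$ has a positive lower bound on $[1,4]$. Some unit interval carries mass at least $\sigma^{N-1}/(2AN)$ under $\psi^{*(N-1)}$. We can therefore fix $N$ such that $\psi^{*N}*1_{[0,1]}\ge1$ on an interval of length $2$. By translation, for every interval $\Lambda$ of length at least $1$, we have $\psi^{*N}*1_\Lambda\ge1$ on an interval of length $|\Lambda|+1$.

Let $\varepsilon'=\min\{\varepsilon\sigma^{-N},e^{-t_0-1}\}$, so that $\phi_0(t)=e^{-t}\ge\varepsilon'$ on $[t_0,t_0+1]$. Suppose $\phi_j\ge\varepsilon'1_\Lambda$ with $\Lambda\subseteq[t_0,\infty)$. The functions $\varepsilon'\psi^{*i}*1_\Lambda$, $i\le N$, never exceed $\varepsilon$. Hence (10) gives $\phi_{j+N}\ge\varepsilon'\psi^{*N}*1_\Lambda$, provided their supports lie below $\eta/(2\lambda)$.

For any fixed $q$, this proviso holds for $q$ successive rounds once $d$ is large. Then $\int\phi_{qN}\ge\varepsilon'(q+1)$, and $\varepsilon'$ depends on neither $q$ nor $d$. ∎

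We now use these trees as households, joined by weak global contacts as in [19].

**Theorem 2** (Persistence at every waning rate)**.** *Let $\omega>0$, $\kappa\in(0,1)$, and $\mathcal R>0$ satisfy $(1-\kappa)\mathcal R^2>4$. There are $c>0$ and connected undirected weighted networks of arbitrarily large size $n$, with $\mathcal R_0\le\mathcal R$, on which an introduction gives*
$$\mathbb P(T\ge e^{cn})\ge c .$$

*Proof.* Choose $1<\theta<p\mathcal R^2/4$ and put $\delta=\mathcal R-2\sqrt{\theta/p}>0$. By Lemma IV.1, we can fix a tree, of depth $j$ and with $L$ vertices, and a number $\alpha>0$ such that
$$\delta p\int_0^\infty e^{-\alpha t}\phi_j(t)\,dt>1.\tag{11}$$
Take $Q$ copies of the tree, called households, and join each pair of roots with weight $\delta/Q$. The weight matrix of a tree has norm at most $2\lambda\sqrt d=2\sqrt{\theta/p}$, so $\mathcal R_0\le\mathcal R$. The constants below do not depend on $Q$.

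Call a household *clean* if it has no infected or recovered member. For an isolated household in state $x$, let
$$g(x)=\mathbb E_x\int_0^\infty e^{-\alpha t}1\{\text{root infected at }t\}\,dt\le1/\alpha,$$
and let $\ell(x)$ be the expected time until it is clean. This time is finite because $\omega>0$. The generator of an isolated household sends $g$ to $\alpha g-1\{\text{root infected}\}$ and sends $\ell$ to $-1\{\text{not clean}\}$.

Let $g_i^+$ be the value of $g$ just after the root of the clean household $i$ is infected, with $g_i^+=0$ if that root is vaccinated. By (11) and the law of large numbers, $\sum_ig_i^+\ge Q/\delta$ with probability tending to one. With probability $p/L$, the introduction infects a root. We fix a set $U$ and an initial case for which both events occur.

Let $x_i$ be the state of household $i$. Write $\Phi=\sum_ig(x_i)$ and $\Theta=Q^{-1}\sum_i\ell(x_i)$. Let $N_1$ count the infected roots and $N_2$ the households that are not clean. Since $g$ takes finitely many values, $N_1\le C\Phi$, and the transitions that change $\Phi$ have total rate at most $C\Phi$. Each susceptible root is infected from outside its household at rate $\delta N_1/Q$. The full generator $\mathcal L$ therefore satisfies
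$$\mathcal L\Phi\ge\alpha\Phi-N_1+\frac{\delta N_1}{Q}\Big(\sum_ig_i^+-\frac{2N_2}\alpha\Big)\ge\Phi\Big(\alpha-\frac{C_1N_2}Q\Big),\qquad \mathcal L\Theta\le-\frac{N_2}Q+\frac{C\Phi}Q .$$

Set $\Psi=\Phi e^{-C_1\Theta}$, which is comparable to $\Phi$ because $\Theta$ is bounded. The jumps of $\Phi$ are $O(1)$, and those of $\Theta$ are $O(1/Q)$. Apply the product rule for $\mathcal L$ and the inequality $e^{-z}-1\ge-z$. The terms in $N_2$ cancel, and simultaneous jumps contribute $O(\Phi/Q)$. We obtain
$$\mathcal L\Psi\ge\Psi\big(\alpha-C(1+\Psi)/Q\big).$$
For a small $\varepsilon>0$ and all large $Q$, it follows that $\mathcal L\Psi\ge\alpha\Psi/2$ whenever $\Psi\le\varepsilon Q$.

The jumps of $\Psi$ are bounded. The sum of their squares, weighted by their rates, is at most $C\Phi+CQ(\Phi/Q)^2\le C'\Psi$. Taylor expansion then gives a constant $\vartheta>0$ such that $\mathcal Le^{-\vartheta\Psi}\le0$ when $\Psi\le\varepsilon Q$. When $\Psi>\varepsilon Q$, we have $\mathcal Le^{-\vartheta\Psi}\le CQe^{-\vartheta\varepsilon Q}$, because the total jump rate is $O(Q)$. Since $\Psi=0$ after extinction,
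$$\mathbb P(T\le t)\le\mathbb Ee^{-\vartheta\Psi_t}\le e^{-\vartheta\Psi_0}+CtQe^{-\vartheta\varepsilon Q}.$$
The value $\Psi_0$ is bounded below by a positive constant. Taking $t=e^{\vartheta\varepsilon Q/2}$ and $n=LQ$ proves the theorem. ∎

We can now compare permanent and waning immunity. Part 1 below is classical and is included for contrast.

**Theorem 3** (Square law)**.** *Let Assumption 1 hold, let $\mathcal R\ge1$, and let $\kappa\in(0,1)$.*

1. *If $\omega=0$, then $\kappa$ is safe for $(\mathcal R,\omega)$ when $(1-\kappa)\mathcal R<1$, and is not safe when $(1-\kappa)\mathcal R>1$.*
2. *If $\omega>0$, then $\kappa$ is safe for $(\mathcal R,\omega)$ when $(1-\kappa)\mathcal R^2\le1/4001$, and is not safe when $(1-\kappa)\mathcal R^2>4$.*

*Proof.* If $\omega=0$, chains of infection are self-avoiding. A given chain with $k$ edges from the exposed person is realized with probability at most $p^{k+1}$ times the product of its weights. Hence $\chi\le p\sum_{k\ge0}(p\mathcal R)^k$. If $p\mathcal R>1$, the complete graph with weights $\mathcal R/n$ has an outbreak of order $n$ with probability bounded away from zero [20].

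If $p\mathcal R^2\le1/4001$, then $\kappa\ge4000/4001$, so $\mathcal H\le1/4000$ and Theorem 1 applies. If $\omega>0$ and $p\mathcal R^2>4$, Theorem 2 gives $\chi\ge\mathbb ET\ge ce^{cn}$. ∎

**Remark.** For every $\mathcal R>4$ and $\omega>0$, some confidence levels satisfy the classical rule and are not safe. For $\mathcal R=16$, the rule asks for a coverage of $93.75\%$, yet no coverage below $98.4\%$ is safe. This is a worst-case statement. By Proposition 1, a failure by more than a factor $e$ in $1-\kappa$ requires unequal total contact rates.

## V. Conclusion and Future Work

We have shown that, under independent refusal of a perfect and permanent vaccine, a confidence level depending only on $\mathcal R_0$ eradicates the stochastic SIRS epidemic on every undirected network. For every positive waning rate, the fraction of refusers that all such networks tolerate has order $1/\mathcal R_0^2$. Waning natural immunity has no effect on the well-mixed threshold, but it doubles the exponent of $\mathcal R_0$ in the worst case.

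The constant $1/4001$ has not been optimized and is too small for setting practical targets. The best constant, which is at most $4$, remains unknown. Our proof also relies on symmetric contacts and independent decisions. Directed networks and socially clustered refusal are natural next cases.
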